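# How Many Reversals Can a General Index Avoid without Random Decisions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sei's quantile general index selects a fraction α of the cases so that the selected group has the larger average in each of d variables. On a finite sample, this guarantee relies on random decisions. We study how much of it remains without them. Let k = αn out of n > d cases be selected, where α ≤ 1/2, and put L = log₂(1/α). We construct an open set of samples on which every positively weighted index reverses all but at most ⌈d/L⌉ of the variables. Conversely, as α → 0 and d/k → 0, every sample not contained in a hyperplane has a positively weighted index whose top group is strictly ahead in (1 − o(1))d/L variables. The construction is therefore optimal in this regime, including its constant. If also d/L → ∞, the corresponding number for lotteries with b = o(L) outcomes is (1 + o(1))bd/L.

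**Keywords:** general index; maximum entropy; random decision; reversal relation; zonoid

## 1. Introduction

Suppose that n cases are scored on d variables and that the k cases with the largest weighted sum are selected. A variable is *reversed* if its average over the selected cases is smaller than its average over the others. Sei [1] observed such reversals in the ranking of countries by the Sustainable Development Goals (SDGs). Building on the objective general index [2], he introduced the quantile general index to remove them. For a distribution with a density and a finite mean, his positive weights leave no variable reversed. For a finite sample, the same holds in expectation when the borderline cases are admitted at random [1] (Theorem 4).

A list of top countries or admitted students is seldom drawn by lot, so it matters how much of this result survives without randomization. Example 3 of [1] shows that one variable out of two can be lost. Table 1 shows a sample in which two out of three are lost, whatever the weights. It consists of

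$$x_{(1)}=(15,-2,-2)^\top,\quad x_{(2)}=(-85,48,-2)^\top,\quad x_{(3)}=(-85,-52,48)^\top$$

and six cases at the origin, and k = 2. Since $20x_{(1)}+2x_{(2)}+x_{(3)}=(45,4,4)^\top$, any positive weights put one of the first three cases above the origin. The table thus covers every pair that can be selected.

**Table 1.** Average of the selected pair minus average of the other seven cases, multiplied by 14. The symbol 0 denotes a case at the origin. Asterisks indicate reversals.

| Selected pair | Variable 1 | Variable 2 | Variable 3 |
|---|---|---|---|
| 1, 0 | 445 | −6 * | −106 * |
| 2, 0 | −455 * | 444 | −106 * |
| 3, 0 | −455 * | −456 * | 344 |
| 1, 2 | −320 * | 426 | −124 * |
| 1, 3 | −320 * | −474 * | 326 |
| 2, 3 | −1220 * | −24 * | 326 |

In this paper, we determine the worst case asymptotically. Let α = k/n ≤ 1/2 and L = log₂(1/α). For all n > d, there are samples on which no positive weights keep more than ⌈d/L⌉ variables unreversed (Theorem 1). The harder part is to show that no sample is substantially worse. If k ≥ 4d and the sample is not contained in a hyperplane, some positive weights put the top group strictly ahead in at least

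$$\frac{d}{(1+3d/k)L+9\log_2L+120}$$

variables (Theorem 2). No bound on the scores, their correlations or their conditioning is needed. Theorem 3 gives a guarantee for every k.

Two lines of earlier work give related guarantees. First, discrepancy theory rounds a fractional selection with a small additive error [3,4]. This preserves the sign of a difference of averages only when the difference exceeds the error, and the differences here can be arbitrarily small. Second, the Manickam–Miklós–Singhi inequality, for which a proof is given in [5], states that for n ≥ 4k at least a fraction α of the k-subsets of a zero-sum list have a nonnegative sum. By averaging, some k-subset leaves αd variables unreversed, although it need not be the top group of any index. For large groups, our result replaces the fraction α by about 1/log₂(1/α) and attains it with an index.

If the variables are regarded as voters, our top groups are the fractionally Pareto-optimal committees studied in [6]. The complexity of choosing weights so that the top group meets fairness constraints is studied in [7].

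Section 2 defines the problem, and Section 3 gives the construction. Section 4 proves the matching guarantee, and Section 5 treats groups of arbitrary size. Section 6 lists what remains open. The two key lemmas are proved in Appendix A.

## 2. Top Groups and Protected Variables

Throughout, n > d ≥ 1 and 1 ≤ k ≤ n/2 are integers, α = k/n, and L = log₂(1/α) ≥ 1. The case k > n/2 reduces to this one by negating the data and exchanging the two groups. We write $\mathbb R_+$ for the positive numbers and $u^+=\max(u,0)$.

Let $x_{(1)},\dots,x_{(n)}\in\mathbb R^d$ be a sample with coordinates $x_{ti}$ and mean $\bar x$. We call it *nondegenerate* if it is not contained in a hyperplane. This is the assumption of Theorems 3 and 4 in [1].

A *decision of mass κ* is a vector $J\in[0,1]^n$ with $\sum_tJ_t=\kappa$. Put

$$z(J)=\sum_{t=1}^nJ_t\,(x_{(t)}-\bar x),\qquad Z_\kappa=\{z(J)\mid J\text{ is a decision of mass }\kappa\}.$$

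For 0 ≤ κ ≤ n, the set $Z_\kappa$ is a polytope. It contains 0, which is the image of the constant decision. Up to translation and scaling, it is a zonoid trimmed region [8].

We identify a set S of k cases with its indicator vector. Then

$$\frac1k\sum_{t\in S}x_{(t)}-\frac1{n-k}\sum_{t\notin S}x_{(t)}=\frac{n}{k(n-k)}\,z(S),$$

so the signs of z(S) tell which group is ahead.

A decision J *follows* a weight vector w if

$$w^\top x_{(s)}>w^\top x_{(t)}\ \text{ and }\ J_t>0\quad\Longrightarrow\quad J_s=1. \tag{1}$$

Any maximizer of $w^\top z(J)$ among the decisions of a given mass follows w, since otherwise some mass could be moved from t to s.

**Definition 1.** *A set S of k cases is a* top group *if it follows some $w\in\mathbb R_+^d$. It* protects *variable i if $z_i(S)>0$, and* reverses *it if $z_i(S)<0$. A* b-lottery *is a probability distribution on at most b top groups, whose weights may differ. It protects variable i if the expectation of $z_i(S)$ is positive.*

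**Definition 2.** *Let $G_b(n,k,d)$ be the largest integer g such that every nondegenerate sample has a b-lottery protecting at least g variables. We write $G=G_1$ for the deterministic case.*

We always have G ≥ 1, because a top group for w satisfies $w^\top z(S)>0$ on a nondegenerate sample. In the present notation, Theorem 4 of [1] provides a point of $Z_k$ whose d coordinates are all positive.

**Remark 1.** Definition 1 allows ties to be broken at will. This makes no difference if no d + 1 cases lie on a hyperplane. The cases tied at the threshold c are then affinely independent, so a small change of (w, c) moves each of them to a prescribed side. Every top group is then the positive group of a general index $g_t=w^\top x_{(t)}-c$ with no $g_t$ equal to zero.

## 3. Samples with Unavoidable Reversals

**Theorem 1.** *Let n > d and 1 ≤ k ≤ n/2, and put $g=\min\{k,\lceil d/\lceil L\rceil\rceil\}$. There is a nonempty open set of samples on which every top group reverses at least d − g variables. Consequently, $G_b(n,k,d)\le bg$ for every b.*

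The construction modifies the triangular matrix with 1 on the diagonal and −1 on one side of it. This is a standard example of a matrix with an exponentially large inverse [9].

**Proof.** For the bound k, take $x_{ti}=\mathbb I_{\{t=i\}}$. Then $z_i(S)=\mathbb I_{\{i\in S\}}-\alpha$, so every k-set reverses at least d − k variables. The same holds for all nearby samples.

For the other bound, let $m=\min\{d,\lceil L\rceil\}$, so that $\lceil d/m\rceil=\lceil d/\lceil L\rceil\rceil$. Since m − 1 < L, we have $m\alpha\le2^{m-1}\alpha<1$. Define the positive numbers

$$\eta=2^{-m}(1-2^{m-1}\alpha),\qquad \delta_j=\frac{\alpha(m-1-j)^++\eta}{1-m\alpha}\quad(j=1,\dots,m).$$

The identity $\sum_{j=1}^m2^{j-1}(m-1-j)^+=2^{m-1}-m$ gives

$$\sum_{j=1}^m2^{j-1}\delta_j=\frac{2^{m-1}\alpha-m\alpha+(2^m-1)\eta}{1-m\alpha}<1. \tag{2}$$

We first consider the following sample with m variables:

$$y_{tj}=\begin{cases}\mathbb I_{\{t=j\}}-\mathbb I_{\{t>j\}}-\delta_j&\text{if }t\le m,\\ 0&\text{if }m<t\le n.\end{cases} \tag{3}$$

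*Every top group contains one of the first m cases.* Let w ≥ 0 be nonzero, and put $D=\sum_jw_j\delta_j>0$. The score of case t ≤ m is $w_t-\sum_{j<t}w_j-D$. If all these scores were nonpositive, induction would give $w_t\le2^{t-1}D$. Then $D\le D\sum_j2^{j-1}\delta_j$, contrary to (2). Hence one of the first m cases scores strictly higher than all the cases at the origin.

*A k-set containing one of the first m cases reverses at least m − 1 variables.* Let l be the largest element of $S\cap\{1,\dots,m\}$, and let j ≠ l. The sum of $\mathbb I_{\{t=j\}}-\mathbb I_{\{t>j\}}$ over $t\in S\cap\{1,\dots,m\}$ is zero if j > l. It is nonpositive if j < l, because t = l contributes −1. Thus $\sum_{t\in S}y_{tj}\le-\delta_j$. The total of column j is $1-(m-j)-m\delta_j$, and so

$$z_j(S)=\sum_{t\in S}y_{tj}-\alpha\sum_{t=1}^ny_{tj}\le-(1-m\alpha)\delta_j+\alpha(m-1-j)\le-\eta. \tag{4}$$

Now divide the d variables into m nonempty blocks of size at most ⌈d/m⌉, and put $x_{ti}=y_{tj}$ for i in block j. By the first claim and compactness,

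$$\gamma=\min_{w\ge0,\ \sum_iw_i=1}\ \max_{t\le m}\ w^\top x_{(t)}>0.$$

Perturb each entry by less than $\min\{\gamma/2,\eta/(2k)\}$. Every top group still contains one of the first m cases, and each $z_i(S)$ changes by less than η. By (4), every top group reverses all the variables outside one block.

Since n > d, both open sets contain nondegenerate samples. Finally, a lottery can protect a variable only if one of its outcomes does. □

**Example 1.** The SDG data in [1] have n = 163, k = 10 and d = 17, so ⌈L⌉ = 5. There are other data matrices of this size on which every positive weighting makes the top ten worse than the rest in at least 13 of the 17 variables. With random decisions, the quantile general index has no reversal on the same matrices.

**Remark 2.** The obstruction comes from selecting by an index. If n − m ≥ k, a group of k cases at the origin in (3) has $z_j=\alpha(m-1-j+m\delta_j)>0$ for every j < m. However, no positive weights select this group.

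## 4. A Matching Guarantee for Large Groups

The main theorem shows that the base 2 in the construction is the correct one.

**Theorem 2.** *Let 4d ≤ k ≤ n/2, and let b be an integer with 1 ≤ b ≤ L. Then*

$$G_b(n,k,d)\ \ge\ \frac{d}{(1+3d/k)(L/b)+9\log_2(L/b)+120}.$$

Theorems 1 and 2 together give the following.

**Corollary 1.** *If α → 0 and d/k → 0, then*

$$\left\lceil(1-o(1))\frac{d}{\log_2(1/\alpha)}\right\rceil\le G(n,k,d)\le\left\lceil\frac{d}{\log_2(1/\alpha)}\right\rceil.$$

*If moreover d/L → ∞ and b/L → 0, then $G_b(n,k,d)=(1+o(1))\,bd/L$.*

The idea of the proof is as follows. Suppose that each top group protects at most f variables. We show that the margins $z_i$ of any random decision can then be nearly doubled, at the cost of abandoning f variables. In suitable units, one can start with margins of order α in most variables, while margins much larger than 1 are possible in only a few. Almost all the variables must therefore be abandoned within about log₂(1/α) doublings, so d is at most about fL.

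The first lemma performs the doubling.

**Lemma 1.** *Let U be a set of u ≥ 1 variables, and let q be a positive integer with u ≤ qk. For every $z\in Z_k$, there are top groups $S_1,\dots,S_q$ and a point $z'\in Z_k$ such that*

$$z'_i+\frac1q\sum_{j=1}^qz_i(S_j)\ \ge\ 2\Big(1-\frac{u}{qk}\Big)z_i\qquad(i\in U).$$

For q = 1, this resembles removing a binary digit from a fractional solution, as in [4]. Here, the digit must have exactly k ones and must be cut out by positive weights. We achieve this by optimizing with one weight vector at two acceptance ratios, one on each side of α.

The second lemma provides the units.

**Lemma 2.** *For a nondegenerate sample, there are $a\in\mathbb R_+^d$ and $v^1,\dots,v^4\in Z_k$ such that*

1. *$\#\{i\mid |z_i|\ge Ma_i\}\le ed/M$ for all $z\in Z_k$ and M > 0;*
2. *$a_i\le\sum_{l=1}^4|v^l_i|$ for all i.*

Its proof maximizes a sum of logarithms, as the maximum entropy principle of [1] does, but over a complex convex body.

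Fix such a vector a. For λ > 0, define

$$s(\lambda)=\max_{z\in Z_k}\#\{i\mid z_i\ge\lambda a_i\}.$$

The function s is nonincreasing, and Lemma 2 gives

$$s(M)\le ed/M. \tag{5}$$

The third lemma provides the starting margins.

**Lemma 3.** *We have $d\le4s(1/16)+s(\alpha/8)$.*

**Proof.** Let V be the set of variables i such that $v^l_i<a_i/16$ for all four l. Then $|V|\ge d-4s(1/16)$. For i ∈ V,

$$-\sum_lv^l_i=\sum_l|v^l_i|-2\sum_l(v^l_i)^+\ge a_i/2.$$

By convexity, $\frac14\sum_lv^l=z(J)$ for a decision J of mass k. Since k ≤ n − k, the vector with entries $J'_t=\frac{k}{n-k}(1-J_t)$ is also a decision of mass k. It satisfies

$$z_i(J')=-\frac{k}{n-k}z_i(J)\ge\frac{\alpha a_i}{8}\qquad(i\in V).$$

Hence $|V|\le s(\alpha/8)$. □

**Proof of Theorem 2.** Fix a nondegenerate sample. Let f ≥ 1 be the largest number of variables protected by a b-lottery. Put R = d/f ≥ 1 and ρ = 2(1 − d/k) ≥ 3/2.

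Starting from any $z\in Z_k$, apply Lemma 1 b times in succession, with q = 1 and U = {1, …, d}. We obtain top groups $S_1,\dots,S_b$ and a point $z'\in Z_k$ such that, coordinatewise,

$$z'\ge\rho^bz-\sum_{j=1}^b\rho^{b-j}z(S_j).$$

The last sum is a positive multiple of the expectation of z(S) under a b-lottery. It therefore has at most f positive coordinates, and

$$s(\lambda)\le s(\rho^b\lambda)+f\qquad(\lambda>0). \tag{6}$$

For 0 < λ < 1, iterate (6) $\lceil b^{-1}\log_\rho(R/\lambda)\rceil$ times. Since s(R) ≤ ef by (5), we get

$$\frac{s(\lambda)}f\le\frac1b\log_\rho\frac R\lambda+1+e.$$

Substituting this into Lemma 3 gives

$$R\le\frac{L+5\log_2R+19}{b\log_2\rho}+5(1+e). \tag{7}$$

It remains to simplify (7). Put θ = d/k ≤ 1/4 and Λ = L/b ≥ 1. By concavity, $\log_2\rho\ge1-5\theta/3$. Hence $1/\log_2\rho\le1+3\theta\le7/4$, and

$$R\le(1+3\theta)\Lambda+9\log_2R+52. \tag{8}$$

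Since $9\log_2R\le R/2+30$ for all R > 0, it follows that R ≤ 3.5Λ + 164 ≤ 170Λ. Using this on the right side of (8) yields $R\le(1+3\theta)\Lambda+9\log_2\Lambda+120$. □

## 5. Groups of Arbitrary Size

When k < 4d, a single top group may not suffice to increase the margins. We then use Lemma 1 with q > 1.

**Theorem 3.** *For all n > d and 1 ≤ k ≤ n/2,*

$$G(n,k,d)\ge\frac{k\log_2(1+d/k)}{432\,L}.$$

**Proof.** Fix a nondegenerate sample, and let f be the largest number of variables protected by a top group. Since $\log_2(1+d/k)\le L+1\le2L$, the claim holds if f ≥ k/8. Assume that f < k/8.

Let λ > 0. Choose $z\in Z_k$ for which $U=\{i\mid z_i\ge\lambda a_i\}$ has u = s(λ) elements. If u ≥ 1, apply Lemma 1 with q = ⌈4u/k⌉. The q top groups together protect at most qf variables. On the other variables of U, we have $z'_i\ge\frac32z_i$. Therefore

$$s(3\lambda/2)\ge u-(4u/k+1)f,$$

and this is also true if u = 0. In terms of r(λ) = s(λ) + k/4, we obtain

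$$r(3\lambda/2)\ge(1-4f/k)\,r(\lambda)\ge2^{-8f/k}\,r(\lambda), \tag{9}$$

where we used $1-x\ge2^{-2x}$ for 0 ≤ x ≤ 1/2.

Since α/8 ≤ 1/16, Lemma 3 gives s(α/8) ≥ d/5. By (5), s(10e/α) ≤ αd/10. Passing from α/8 to at least 10e/α takes $\lceil\log_{3/2}(80e/\alpha^2)\rceil\le18L$ applications of (9). Using α ≤ 1/2 and αd < k, we find

$$2^{144fL/k}\ge\frac{d/5+k/4}{\alpha d/10+k/4}\ge1+\frac{d}{3k}\ge\Big(1+\frac dk\Big)^{1/3}.$$

Taking logarithms proves the theorem. □

**Corollary 2.** *Fix C ≥ 1, and let n > d and 1 ≤ k ≤ n/2. Up to factors depending only on C, the number G(n,k,d) equals max{1, d/L} when d ≤ Ck, and equals k when $n/k\le(d/k)^C$.*

**Proof.** The upper bounds come from Theorem 1. For the lower bounds, use Theorem 3 and G ≥ 1. In the first case, concavity gives $k\log_2(1+d/k)\ge d\log_2(1+C)/C$. In the second case, $L\le C\log_2(d/k)$. □

## 6. Discussion

Random decisions account for most of the finite-sample guarantee of the quantile general index when α is small. With them, all d variables are protected. Without them, the best possible guarantee is asymptotic to d/log₂(1/α), provided that α → 0, d/k → 0 and d/L → ∞. Enlarging the sample at a fixed acceptance ratio does not lift the bound of Theorem 1. These are worst-case statements: the sample (3) is governed by a few atypical cases, and it says nothing about a typical large sample from a fixed distribution.

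Several questions remain open. We determined the leading constant only when d = o(k). When d is much larger than k and n/k is not polynomially bounded in d/k, Theorems 1 and 3 can differ by more than a constant factor. We do not know whether the term log₂ L in Theorem 2 is necessary, and we did not optimize the numerical constants, which make the guarantees uninformative at the size of the SDG data. Finally, Lemma 2 uses a nonconvex maximization, so our proof does not provide an efficient algorithm for finding the weights.

## Appendix A. Proofs

We use the following standard fact (see [10]).

**Lemma A1.** *For any point p of a polytope $P\subset\mathbb R^d$, there are $p^*\in P$ and $w\in\mathbb R_+^d$ such that $p^*\ge p$ and $p^*$ maximizes $w^\top v$ over v ∈ P.*

**Proof.** Let $p^*$ maximize $\sum_iv_i$ subject to v ∈ P and v ≥ p. By linear programming duality, there are multipliers $\mu_i\ge0$ for the constraints $v_i\ge p_i$ such that $p^*$ maximizes $\sum_i(1+\mu_i)v_i$ over P. □

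**Proof of Lemma 1.** Put K = u/q, so that 0 < K ≤ k ≤ n − k.

*Step 1. Two decisions following the same weights.* Write z = z(J), where J has mass k. The decision (1 − K/k)J shows that $(1-K/k)z\in Z_{k-K}$. The decision with entries $J_t+\frac K{n-k}(1-J_t)$ shows that $(1-\frac K{n-k})z\in Z_{k+K}$. Since $Z_{k+K}$ is convex and contains 0, it also contains (1 − K/k)z.

Apply Lemma A1 to the point 2(1 − K/k)z of the Minkowski sum $Z_{k-K}+Z_{k+K}$. A sum of two points maximizes a linear function over a Minkowski sum only if each point maximizes it over its own summand. We thus obtain $w\in\mathbb R_+^d$ and decisions $J^-$ and $J^+$, of masses k − K and k + K, that both follow w and satisfy

$$z_i(J^-)+z_i(J^+)\ge2(1-K/k)z_i\qquad(i\in U). \tag{A1}$$

*Step 2. Few fractional entries.* Suppose that one of $J^\pm$ has more than u + 1 entries in (0, 1). Some nonzero direction supported on these entries preserves the mass and the u values $z_i$, i ∈ U. Move in this direction until an entry reaches 0 or 1. Entries equal to 0 or 1 do not change, so (1) remains true, as does (A1). We may therefore assume that each of $J^\pm$ has at most u + 1 entries in (0, 1).

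Let $\lceil\cdot\rceil_q$ and $\lfloor\cdot\rfloor_q$ denote rounding up and down to a multiple of 1/q. Then

$$\sum_t\big(\lceil J^-_t\rceil_q-J^-_t\big)\le K,\qquad\sum_t\big(J^+_t-\lfloor J^+_t\rfloor_q\big)\le K. \tag{A2}$$

Indeed, each sum is less than (u + 1)/q, and it is a multiple of 1/q because k ± K is.

*Step 3. Splitting the sum.* Let c be the k-th largest of the scores $w^\top x_{(t)}$. Let A, T and B be the sets of cases with score above, equal to and below c, respectively. Put h = k − |A|, so that 1 ≤ h ≤ |T|. Since the mass of $J^+$ exceeds k and the mass of $J^-$ is less than k, (1) gives

$$J^+=1\text{ on }A,\qquad J^-=0\text{ on }B.$$

Put $\sigma=J^-+J^+$. For t ∈ T, define

$$\underline\xi_t=\lceil(\sigma_t-1)^+\rceil_q,\qquad\overline\xi_t=\lfloor\min(\sigma_t,1)\rfloor_q.$$

Both numbers lie in [0, 1], and either the first is 0 or the second is 1. Hence $\underline\xi_t\le\overline\xi_t$. We claim that

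$$\sum_{t\in T}\underline\xi_t\le h\le\sum_{t\in T}\overline\xi_t. \tag{A3}$$

For the first inequality, note that $\underline\xi_t\le\lceil J^-_t\rceil_q$. If $J^-$ vanishes on T, the sum is 0. Otherwise, (1) gives $J^-=1$ on A. Then $\sum_{t\in T}J^-_t=h-K$, and (A2) applies.

For the second inequality, note that $\overline\xi_t\ge\lfloor J^+_t\rfloor_q$. If $J^+=1$ throughout T, the sum is |T| ≥ h. Otherwise, (1) gives $J^+=0$ on B. Then $\sum_{t\in T}J^+_t=h+K$, and (A2) applies again.

By (A3), we can choose multiples $\xi_t\in[\underline\xi_t,\overline\xi_t]$ of 1/q with $\sum_{t\in T}\xi_t=h$. Extend ξ by 1 on A and by 0 on B, and put $J'=\sigma-\xi$. Then $J'=J^-$ on A, $J'=J^+$ on B, and $0\le J'_t\le1$ on T. Thus J′ is a decision of mass 2k − k = k.

*Step 4. The top groups.* Form a list in which each t ∈ T appears $q\xi_t\le q$ times consecutively. Deal its qh entries cyclically into q sets. Each set receives h distinct cases. Adding A to each set gives top groups $S_1,\dots,S_q$ for w whose indicator vectors have average ξ. With z′ = z(J′), we have

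$$z'+\frac1q\sum_{j=1}^qz(S_j)=z(J^-)+z(J^+),$$

and (A1) completes the proof. □

The next proof borrows the device of maximizing a product of moduli from work on complex plank problems (e.g., [11]). Its first conclusion is a weak-type estimate after rescaling, in the spirit of Nikishin [12].

**Proof of Lemma 2.** Let $p^1,\dots,p^N$ be the vertices of $Z_k$, and put

$$\mathcal B=\Big\{\sum_{j=1}^Nc_jp^j\ \Big|\ c_j\in\mathbb C,\ \sum_j|c_j|\le1\Big\}\subset\mathbb C^d.$$

This set is compact and convex, contains $Z_k$, and is invariant under multiplication by complex numbers of modulus 1.

No variable is constant, so $Z_k$ is not contained in a coordinate hyperplane. Being convex, it is not contained in their union either. Hence the maximum of $\prod_i|\zeta_i|$ over $\zeta\in\mathcal B$ is positive. Let ζ be a maximizer, and put $a_i=|\zeta_i|$.

Let $z\in Z_k$, τ > 0 and |ω| = 1. The point (ζ + τωz)/(1 + τ) lies in $\mathcal B$, so

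$$\sum_i\log|\zeta_i+\tau\omega z_i|\le\sum_i\log a_i+d\log(1+\tau).$$

By Jensen's formula, the average of $\log|\zeta_i+\tau\omega z_i|$ over the unit circle is $\log\max(a_i,\tau|z_i|)$. Averaging the last inequality therefore gives

$$\sum_i\log\max\Big(1,\frac{\tau|z_i|}{a_i}\Big)\le d\log(1+\tau)\le d\tau.$$

Take τ = e/M. All the terms on the left are nonnegative, and each i with $|z_i|\ge Ma_i$ contributes at least 1. This proves the first assertion.

For the second, write $\zeta=\sum_jc_jp^j$ with $\sum_j|c_j|\le1$. Let $v^1,\dots,v^4$ be the combinations of the $p^j$ with coefficients $(\operatorname{Re}c_j)^+$, $(-\operatorname{Re}c_j)^+$, $(\operatorname{Im}c_j)^+$ and $(-\operatorname{Im}c_j)^+$, respectively. In each combination, the coefficients are nonnegative and sum to at most 1. Since $0\in Z_k$, all four points lie in $Z_k$. Finally, $\operatorname{Re}\zeta=v^1-v^2$ and $\operatorname{Im}\zeta=v^3-v^4$, so $a_i\le\sum_l|v^l_i|$. □

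## References

1. Sei, T. A quantile general index derived from the maximum entropy principle. *Entropy* **2022**, *24*, 1431.
2. Sei, T. An objective general index for multivariate ordered data. *J. Multivar. Anal.* **2016**, *147*, 247–264.
3. Beck, J.; Fiala, T. "Integer-making" theorems. *Discrete Appl. Math.* **1981**, *3*, 1–8.
4. Lovász, L.; Spencer, J.; Vesztergombi, K. Discrepancy of set-systems and matrices. *Eur. J. Comb.* **1986**, *7*, 151–160.
5. Fan, L.; Chen, Y. A proof of the Manickam–Miklós–Singhi conjecture. *arXiv* **2026**, arXiv:2611.41040.
6. Becker, P.; Boehmer, N.; Frank, F.; Glessen, L.; Oh, Y. Fractional Pareto-optimality in multiwinner voting. *arXiv* **2026**, arXiv:2606.11160.
7. Cai, G. Generalizing fair top-k selection: An integrative approach. *arXiv* **2026**, arXiv:2603.04689.
8. Koshevoy, G.; Mosler, K. Zonoid trimming for multivariate distributions. *Ann. Stat.* **1997**, *25*, 1998–2017.
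9. Golub, G.H.; Van Loan, C.F. *Matrix Computations*, 4th ed.; Johns Hopkins University Press: Baltimore, MD, USA, 2013.
10. Isermann, H. Proper efficiency and the linear vector maximum problem. *Oper. Res.* **1974**, *22*, 189–191.
11. Ortega-Moreno, O. The complex plank problem, revisited. *Discrete Comput. Geom.* **2024**, *71*, 683–687.
12. Nikishin, E.M. Resonance theorems and superlinear operators. *Russ. Math. Surv.* **1970**, *25*, 125–187.
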